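# What the Budget Buys in Stochastic Enumeration

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Enumeration (SE) estimates the size of a tree by descending it with $B$ nodes per level, where Knuth's algorithm uses one. Jensen extended SE to arbitrary sampling probabilities and to importance functions. We ask how much variance the budget $B$ is guaranteed to remove. Write the worst relative second moment, over trees of height $n$ with at most $d$ children per node, as $d^{\,n-\Delta}$. We determine $\Delta$ asymptotically for SE and find a transition at $B\approx\sqrt n$. No importance function computed from the explored part of the tree improves these asymptotics. We also determine the best $\Delta$ among all unbiased algorithms with the same budget. For subexponential $B\ge2$ it is $(2+o(1))\sqrt{n\log_d B}$, and a simple restart algorithm attains it. Thus SE wastes a factor of $\sqrt n$ of a polynomial budget, and two nodes per level can give a better guarantee than SE gives with $o(\sqrt n)$ nodes. Finally, we show that when counting linear extensions, a larger budget can turn an exact estimator into one with exponential variance, and we give a normalization of the importance function that prevents this on every poset.

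## 1 Introduction

A backtracking search defines a tree, and one often wants the size of that tree without traversing it. Knuth (1975) gave an unbiased estimate based on a single random path. Its variance can be exponential in the height, and Stockmeyer (1985) showed that every black-box method must sometimes examine exponentially many nodes.

Stochastic Enumeration (SE), due to Rubinstein (2013), carries a budget of $B$ nodes from each level to the next. Vaisman and Kroese (2017) proved that a polynomial budget suffices on supercritical random trees. Jensen (2018) allowed the $B$ nodes to be chosen with arbitrary probability (SEP), and in particular according to an importance function (SEI). SE has since been used against skewed trees in model checking (arXiv:2512.23996) and adapted to acyclic graphs by Rote (2026).

Jensen's experiments show the variance falling steeply as the budget grows, but the bounds in that paper do not show how it depends on $B$. For particle filters, which are close relatives of SE, such bounds are known under extra hypotheses. Cérou, Del Moral, and Guyader (2011) and Whiteley and Lee (2014) assume mixing. Golowich et al. (2026) assume an accurate approximation of the subtree costs, and they prove a lower bound of $\Omega(\log n/\log\log n)$ particles for sampling without lookahead. We know of no earlier determination of the worst case of SE for $B\ge2$.

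In this paper we ask what the budget buys on an arbitrary tree, and whether the freedom offered by SEP and SEI buys more. Write the worst-case relative second moment as $d^{\,n-\Delta}$, so that $\Delta$ is the number of levels an algorithm saves. Our answer, to leading order, is the following.

| Budget | $\Delta$ for SE, and for the best SEI or SEP | $\Delta$ for the best algorithm |
|---|---|---|
| $B\ge2$ fixed | $O(\log n)$ | $2\sqrt{n\log_d B}$ |
| $1\ll B\ll\sqrt n$ | $\frac{d}{d-1}B\ln(n/B^2)$ | $2\sqrt{n\log_d B}$ |
| $\sqrt n\ll B\le d^{o(n)}$ | $2\sqrt{n\log_d(B/\sqrt n)}$ | $2\sqrt{n\log_d B}$ |
| $B=d^{\beta n}$ | $n\min_{k\in\mathbb N}\big(\frac1k+(k-1)\beta\big)$ | the same |

Here an algorithm may use everything it has seen, but it has no outside knowledge of the tree.

The gap between the two columns comes from genetic drift. Under uniform selection, the nodes held by SE come to share an ancestor within about $B$ levels, while the hardest trees conceal which branch matters for longer than that. The algorithm of Section 5 avoids drift by keeping its nodes independent until one of them overwhelms the rest. Sections 6 and 7 turn to individual trees, on which the budget can do harm.

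## 2 Definitions and Preliminaries

Fix $d\ge2$. We write $\log$ for $\log_d$, and implied constants may depend on $d$. We take $n,B\ge2$ unless we say otherwise. Let $\mathcal T_n$ be the set of ordered rooted trees of height at most $n$ with at most $d$ children per node. A node on level $k$ is named by a word of length $k$ over $\{1,\dots,d\}$. Until Section 6 every node has cost 1, so we are estimating the number $N$ of nodes. Level $m$ has $N_m$ nodes.

A *hypernode* $\mathbf x$ is a set of nodes on one level, and $S(\mathbf x)$ is the set of their children. The family of subsets of $S(\mathbf x)$ of size $\min(B,|S(\mathbf x)|)$ is denoted $H(\mathbf x)$.

A *$B$-algorithm* starts from $\mathbf x_0=\{\text{root}\}$. On level $k$ it learns how many children each node of $\mathbf x_k$ has, and it chooses $\mathbf x_{k+1}\subseteq S(\mathbf x_k)$ with $|\mathbf x_{k+1}|\le B$. At the end it outputs a number $Z$. Its choices and output may depend in any way on $n$, $B$, its random bits, and what it has learned. It is *unbiased* if $\mathbb E[Z]=N$ for every tree in $\mathcal T_n$.

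SE chooses $\mathbf x_{k+1}$ uniformly from $H(\mathbf x_k)$ and stops when $S(\mathbf x_k)$ is empty. Its output is $Z=\sum_k Z_k$, where
$$w_0=1,\qquad w_{k+1}=w_k\frac{|S(\mathbf x_k)|}{|\mathbf x_{k+1}|},\qquad Z_k=w_k|\mathbf x_k|,$$
and $Z_k=0$ on levels that are not reached. Until the run stops, we have
$$w_{k+1}=\max(w_k,Z_{k+1}/B),\quad w_{k+1}\le dw_k,\quad Z_{k+1}\le dZ_k,\quad w_k\le Z_k\le Bw_k.\tag{1}$$

Let $U$ be the law of the hypernode sequence under SE. SEP (Jensen 2018, Algorithm 1) replaces the uniform choice by any positive distribution $P$ on $H(\mathbf x_k)$, and replaces $Z_k$ by
$$Z_k^P=Z_k\,\frac{U(\mathbf x_0,\dots,\mathbf x_k)}{P(\mathbf x_0,\dots,\mathbf x_k)}.$$
SEI (Jensen 2018, Algorithm 2) is the case in which one successor is drawn in proportion to an importance function $r>0$ and the others are drawn uniformly. SEP is a $B$-algorithm whenever $P$ is computed from what has been seen. Jensen's first importance function, the cube of the size of a node's sibling set, is of this kind.

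For an unbiased algorithm, $1+\mathrm{CV}^2=\mathbb E[Z^2]/N^2$. We define its *worst case* $V$ and its *saving* $\Delta$ by
$$V=\max_{T\in\mathcal T_n}\big(1+\mathrm{CV}^2\big)=d^{\,n-\Delta}.$$
Let $\Delta_{\rm SE}$ be the saving of SE. Let $\Delta_{\rm SEP}$ be the supremum over SEP with $P$ computed from what has been seen, and let $\Delta_{\rm opt}$ be the supremum over all unbiased $B$-algorithms. Then $\Delta_{\rm SE}\le\Delta_{\rm SEP}\le\Delta_{\rm opt}$.

**Example 2.1.** Let $d=2$, and let each of the levels $1,\dots,n$ consist of two siblings, so that $N=2n+1$. Knuth's algorithm reaches level $n$ with probability $2^{1-n}$ and then has $Z_n=2^n$. Hence $\mathbb E[Z^2]\ge2^{n+1}$, and its saving is at most $O(\log n)$. SE with $B=2$ is exact on this tree, so a different tree is needed to defeat it. ∎

Our main tool is a standard change of measure, used for branching processes by Lyons, Pemantle, and Peres (1995) and for particle filters by Andrieu, Doucet, and Holenstein (2010). Let $y$ be a node on level $m$ with ancestors $y_0,\dots,y_m=y$. Under the law $U_y$, the hypernode $\mathbf x_{k+1}$ is uniform among the members of $H(\mathbf x_k)$ that contain $y_{k+1}$. We write $\mathbb E_y$ for the corresponding expectation.

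**Lemma 2.1.** We have $U_y(\mathbf x_0,\dots,\mathbf x_m)=U(\mathbf x_0,\dots,\mathbf x_m)\,w_m\mathbf 1\{y\in\mathbf x_m\}$. Hence, for any function $f$ of $\mathbf x_0,\dots,\mathbf x_m$, SE satisfies
$$\mathbb E[Z_mf]=\sum_{y\text{ on level }m}\mathbb E_y[f].$$

*Proof.* The fraction of $H(\mathbf x_k)$ containing a given successor is $|\mathbf x_{k+1}|/|S(\mathbf x_k)|=w_k/w_{k+1}$. Multiply over $k$, and then sum over $y$. ∎

We record one consequence of the definition of $U_y$. Let $M=|S(\mathbf x_k)|\le dB$, and put
$$\gamma_M=\frac{M-B}{B(M-1)}\ \text{ if }M>B,\qquad \gamma_M=0\ \text{ otherwise},\qquad \gamma=\frac{d-1}{dB-1}.$$
Then $0\le\gamma_M\le\gamma$ and $\frac1{2B}\le\gamma\le\frac1B$. A successor $z\ne y_{k+1}$ is chosen with probability $(|\mathbf x_{k+1}|-1)/(M-1)$. Therefore
$$w_{k+1}=\big(1+\gamma_M(M-1)\big)w_k,\qquad \mathbb E_y\big[w_{k+1}\mathbf 1\{z\in\mathbf x_{k+1}\}\mid\mathbf x_0,\dots,\mathbf x_k\big]=(1-\gamma_M)w_k.\tag{2}$$

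**Lemma 2.2.** If $Z=\sum_{m=0}^nZ_m$ is unbiased and $\mathbb E[Z_m^2]\le AN_m$ for all $m$, then $1+\mathrm{CV}^2\le(n+1)A/N$.

*Proof.* By the Cauchy–Schwarz inequality, $\mathbb E[Z^2]\le(n+1)\sum_m\mathbb E[Z_m^2]\le(n+1)AN$. ∎

For SE, Lemma 2.1 shows that the hypothesis holds if $\mathbb E_y[Z_m]\le A$ for all $m$ and all $y$ on level $m$. Since $Z_m\le d^n$, we always have
$$1+\mathrm{CV}^2\le(n+1)d^n/N.\tag{3}$$

## 3 Upper Bounds on the Variance

By (3), only small trees can be very hard. In a small tree, the branches that left the path to $y$ long ago contribute little, and the next lemma makes this precise. Put
$$\theta_t=1-(1-1/B)(1-\gamma)^t,\qquad\text{so that}\qquad 1/B\le\theta_t\le(t+1)/B.$$

**Lemma 3.1.** If $y$ is on level $m$ and $0\le j\le j+t\le m$, then
$$\mathbb E_y[Z_{j+t}]\le\big(Bd^t\theta_t+N\big)\,\mathbb E_y[w_j].$$

*Proof.* Condition on $\mathbf x_0,\dots,\mathbf x_j$. Suppose $z$ is on level $j+t$ and does not descend from $y_j$, and let $z_k$ be its ancestor on level $k$. By (2), $w_k\mathbf 1\{z_k\in\mathbf x_k\}$ is a supermartingale for $k\ge j$. All such $z$ together therefore contribute at most $Nw_j$ to the expectation of $Z_{j+t}$.

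The rest of $Z_{j+t}$ is $w_{j+t}Y_t$, where $Y_t$ counts the descendants of $y_j$ in $\mathbf x_{j+t}$. Suppose these have $F\le dY_t$ children, out of $M$ successors in all. One of the $F$ is $y_{j+t+1}$. By (2), the conditional expectation of $w_{j+t+1}Y_{t+1}$ is
$$w_{j+t}\big(F+\gamma_M(M-F)\big)\le w_{j+t}\big(F+\gamma(dB-F)\big)\le d\,w_{j+t}\big((1-\gamma)Y_t+\gamma B\big).$$
Since $w_{j+t}\le d^tw_j$, the numbers $u_t=\mathbb E_y[w_{j+t}Y_t]/(d^tw_j)$ satisfy $u_0=1$ and $u_{t+1}\le(1-\gamma)u_t+\gamma B$. Hence $u_t\le B\theta_t$. ∎

Our first bound is suited to subexponential budgets.

**Theorem 3.1.** Let $b=\lceil\log B\rceil$. For every $T\in\mathcal T_n$ and every integer $L\ge1$, SE satisfies
$$1+\mathrm{CV}^2\le(n+1)B^2\,\frac{d^n}{N}\,\rho^{\,n/(L+b)},\qquad\text{where }\rho=\theta_L+\frac N{Bd^L}.$$

*Proof.* By (3) we may assume $\rho\le1$. Let $y$ be on level $m\ge j+L+b$. From (1),
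$$w_{j+L+b}\le\max\big(w_{j+L},\,d^bZ_{j+L}/B\big)=d^bZ_{j+L}/B.$$
Lemma 3.1 then gives $\mathbb E_y[w_{j+L+b}]\le d^{L+b}\rho\,\mathbb E_y[w_j]$. Iterating, and using (1) on the remaining levels, we get for every $m$
$$\mathbb E_y[Z_m]\le Bd^m\rho^{\lfloor m/(L+b)\rfloor}\le B^2\big(d\rho^{1/(L+b)}\big)^m,$$
where the last step uses $\rho\ge1/B$. The same inequality shows that $d\rho^{1/(L+b)}\ge1$, so we may replace $m$ by $n$. Lemma 2.2 finishes the proof. ∎

For exponential budgets we use the function
$$\Phi(n,B)=\max_{k\in\{1,\dots,n\}}\big(d^{n/k}/B\big)^{k-1}.$$

**Theorem 3.2.** For every $T\in\mathcal T_n$, SE satisfies $1+\mathrm{CV}^2\le2d\,(n+1)^{2n/\log B}\,\Phi(n,B)$.

*Proof.* If $N\le B$, then SE is exact. Otherwise let $L=\lceil\log N\rceil$, so that $B<N\le d^L\le dN$. For $t\le\min(L,n)$, Lemma 3.1 gives $\mathbb E_y[Z_{j+t}]\le(n+2)d^L\,\mathbb E_y[w_j]$. By (1), $w_{j+L}\le w_j+\sum_{t=1}^LZ_{j+t}/B$, and so
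$$\mathbb E_y[w_{j+L}]\le(n+1)^2(d^L/B)\,\mathbb E_y[w_j].$$

Write the level of $y$ as $m=qL+u$ with $0\le u<L$. If $q=0$, then $Z_m\le d^u\le N$. If $q\ge1$, we start from $w_u\le\max(1,d^u/B)$ and obtain
$$\frac{\mathbb E_y[Z_m]}N\le d(n+2)(n+1)^{2q-2}\,(d^L/B)^{q-1}\max(1,d^u/B).$$
We claim that the last two factors have product at most $\Phi$. If $d^u\le B$, this follows from $L\le n/q$, with $k=q$. Otherwise the product is $d^{m-L}/B^q$, and the claim follows from $L>m/(q+1)$, with $k=q+1\le m$.

Finally, $q\le n/\log B$, and $2n/\log B\ge1$ because $B<N\le d^{2n}$. Apply Lemma 2.2. ∎

## 4 Lower Bounds on the Variance

We begin with a bound for all algorithms. Hiding a subtree under a random leaf goes back to Stockmeyer (1985). Here we do it repeatedly.

**Theorem 4.1.** Every unbiased $B$-algorithm has $V\ge\Phi(n,B)/(16dn^2)$.

*Proof.* The term $k=1$ of $\Phi$ equals $1$, so fix $2\le k\le n$. Write $n=L_1+\dots+L_k$ with $1\le L_i\le L_k=\lceil n/k\rceil$. Build $T$ from $k$ complete $d$-ary trees of these heights, rooting each block after the first at a uniformly random bottom node of the previous one. Let $T'$ be $T$ with the root of the last block made into a leaf. Their sizes satisfy $N-N'\ge d^{L_k}$ and $N\le2kd^{L_k}$.

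Run the algorithm on both trees with the same random bits, obtaining $Z$ and $Z'$. The runs agree outside the event $E$ that the root of the last block is chosen. When the algorithm chooses nodes at the bottom of block $i$, nothing it has seen depends on which of them is the next root. Hence
$$p=\Pr(E)\le\prod_{i<k}B/d^{L_i}.$$
By unbiasedness and the Cauchy–Schwarz inequality,
$$d^{L_k}\le\mathbb E[(Z-Z')\mathbf 1_E]\le2N\sqrt{pV}\le4kd^{L_k}\sqrt{pV}.$$
So $V\ge1/(16k^2p)$, and $1/p\ge(d^{n/k}/B)^{k-1}/d$. ∎

An algorithm that looks $\ell$ levels ahead is a $Bd^\ell$-algorithm, so the theorem also covers importance functions based on lookahead.

For SEP we can prove more. We first need to know how quickly drift acts. As before, $Y_t$ counts the descendants of $y_j$ in $\mathbf x_{j+t}$. For $t\ge1$, define the nonincreasing function
$$\varepsilon(t)=\begin{cases}\ln(1+4dB/t),&t<B,\\ \min\big\{\ln(1+4dB/t),\ 4d(1-\gamma)^{t-B}\big\},&t\ge B.\end{cases}$$

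**Lemma 4.1.** Let $y$ be on level at least $j+t$. Suppose that $y_j$ and all its descendants above level $j+t$ have $d$ children. Then $\mathbb E_y[\ln(B/Y_t)]\le\varepsilon(t)$.

*Proof.* Consider one step, from $Y=Y_s$ to $Y'=Y_{s+1}$. Pad the successor set with dummy nodes to size $dB$, and put all of its members except $y_{j+s+1}$ in random order. The next hypernode can be formed by adding real nodes to $y_{j+s+1}$ in this order. It then contains every real node among the first $B-1$.

Thus $Y'\ge Y^*$, where $Y^*$ counts the descendants of $y_j$ among $y_{j+s+1}$ and those first $B-1$ nodes. Let $X$ be the number of marked items in a uniform $B$-subset of $dB$ items, $dY$ of which are marked. Then
$$\mathbb E[f(Y^*)]=\mathbb E[Xf(X)]/Y,\qquad\mathbb E[X]=Y,\qquad\mathrm{Var}(X)=\gamma Y(B-Y).$$
On $[0,d]$ we have $z\ln z-z+1\ge(z-1)^2/(2d)$. Taking $f(x)=x$ and then $f(x)=\ln(x/Y)$, we obtain, conditionally on the past,
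$$\mathbb E[Y']\ge Y+\gamma(B-Y),\qquad\mathbb E\Big[\ln\frac{Y'}Y\Big]\ge\frac{\gamma(B-Y)}{2dY}\ge c\Big(\frac1Y-\frac1B\Big),\tag{4}$$
where $c=1/(4d)$.

Condition on the process up to step $s$, and let $G_u=\exp\mathbb E[\ln Y_{s+u}]$. By (4) and convexity,
$$G_{u+1}\ge G_u\,e^{c(1/G_u-1/B)}\ge G_u+c(1-G_u/B).$$
So $1-G_u/B$ is multiplied by at most $1-c/B$ at each step, and
$$\mathbb E[\ln(B/Y_{s+u})\mid\text{past}]\le-\ln\big(1-(1-Y_s/B)e^{-cu/B}\big).\tag{5}$$

With $s=0$ and $u=t$, the right side of (5) is at most $\ln(1+B/(ct))$. With $s=t-B$ and $u=B$, it is at most $(1-Y_s/B)/(e^c-1)\le4d(1-Y_s/B)$. The first inequality in (4) gives $\mathbb E_y[1-Y_s/B]\le(1-\gamma)^s$, which completes the proof. ∎

**Theorem 4.2.** For all positive integers $\ell$ and $g$ with $\ell+g\le n$,
$$\Delta_{\rm SEP}\le\ell+g+\frac{n\,\varepsilon(g)}{\ell\ln d}+2\log(n+1).$$

*Proof.* Put $L=\ell+g$. Let $\sigma=\sigma_1\cdots\sigma_n$ be a uniformly random word, and let $\sigma[i]$ be its prefix of length $i$, empty if $i\le0$. Let $T_\sigma$ consist of the words $v$ of length at most $n$ that begin with $\sigma[|v|-L]$. A node on level $k<n$ has $d$ children if it begins with $\sigma[k+1-L]$, and has none otherwise. The tree thus reveals $\sigma$ with a delay of $L$ levels.

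We have $N\le(n+1)d^L$. Given the tree, $\sigma$ is uniform among the $d^L$ nodes on level $n$. Let $Q$ be the joint law of $\sigma$ and a hypernode sequence drawn from $U_\sigma$ on $T_\sigma$. Averaging over the tree, Lemma 2.1 and convexity give
$$\mathbb E\big[(Z_n^P)^2\big]=d^L\,\mathbb E_Q[Z_nU/P]\ge d^L\exp\big(\mathbb E_Q[\ln Z_n]+\mathbb E_Q[\ln(U/P)]\big).\tag{6}$$

Let $\mathcal F_k$ be generated by $\mathbf x_0,\dots,\mathbf x_k$. All nodes of $\mathbf x_k$ begin with $\sigma[k-L]$, so $\mathcal F_k$ determines this prefix, and with it levels $0,\dots,k$ of the tree. By Lemma 2.1,
$$Q\big(\sigma[k]=y,\ \mathbf x_0,\dots,\mathbf x_k\big)=d^{-k}\,U(\mathbf x_0,\dots,\mathbf x_k)\,w_k\mathbf 1\{y\in\mathbf x_k\},$$
which is the same for all $y\in\mathbf x_k$. Hence
$$\text{given }\mathcal F_k,\text{ the node }\sigma[k]\text{ is uniform on }\mathbf x_k.\tag{7}$$

We first treat the second term in the exponent of (6). Condition on $\mathcal F_k$ and $\sigma[k+1-L]$. This determines all that the algorithm has seen, and so determines $P$ on $H(\mathbf x_k)$. By (7), $\sigma[k]$ is now uniform among the nodes of $\mathbf x_k$ that have children, and $\sigma_{k+1}$ is an independent uniform letter. So $\sigma[k+1]$ is uniform on $S(\mathbf x_k)$, and $\mathbf x_{k+1}$ is uniform on $H(\mathbf x_k)$. The expected contribution of this step to $\ln(U/P)$ is therefore a Kullback–Leibler divergence. It follows that $\mathbb E_Q[\ln(U/P)]\ge0$.

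For the first term, $Z_{k+1}/(dZ_k)$ is the fraction of $\mathbf x_k$ that begins with $\sigma[k+1-L]$. By (7), this fraction is the conditional probability of that prefix given $\mathcal F_k$. Writing $\mathrm{Ent}$ for Shannon entropy in nats, we get
$$\mathbb E_Q[\ln Z_n]=n\ln d-\sum_{i=1}^{n-L}\mathrm{Ent}(\sigma_i\mid\mathcal F_{i+L-1}).$$

Split the range of $i$ into at most $n/\ell$ intervals $(a,a']$ of length at most $\ell$. For $i\in(a,a']$, the field $\mathcal F_{i+L-1}$ determines both $\mathcal F_{a+L}$ and $\sigma[i-1]$. Conditioning reduces entropy, so the chain rule and (7) give
$$\sum_{a<i\le a'}\mathrm{Ent}(\sigma_i\mid\mathcal F_{i+L-1})\le\mathrm{Ent}(\sigma[a']\mid\mathcal F_{a+L})=\mathbb E_Q\Big[\ln\frac{|\mathbf x_{a+L}|}{Y}\Big],$$
where $Y$ counts the descendants of $\sigma[a']$ in $\mathbf x_{a+L}$. The subtree of $\sigma[a']$ is complete down to level $a+L$, and $a+L-a'\ge g$. By Lemma 4.1, the right side is at most $\varepsilon(g)$.

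Substituting into (6) yields $\mathbb E[(Z_n^P)^2]\ge d^{n+L}e^{-n\varepsilon(g)/\ell}$. The output is at least $Z_n^P$, so dividing by $(n+1)^2d^{2L}$ proves the theorem. ∎

The upper and lower bounds now meet.

**Corollary 4.1.** Let $n\to\infty$.

1. If $B\to\infty$ and $B=o(\sqrt n)$, then $\Delta_{\rm SE}\sim\Delta_{\rm SEP}\sim\frac d{d-1}B\ln(n/B^2)$. If $B$ is bounded, both are $O(\log n)$.
2. If $B/\sqrt n\to\infty$ and $\log B=o(n)$, then $\Delta_{\rm SE}\sim\Delta_{\rm SEP}\sim2\sqrt{n\log(B/\sqrt n)}$.
3. If $B=\lceil d^{\beta n}\rceil$ with $\beta>0$ fixed, then $\Delta_{\rm SE}$, $\Delta_{\rm SEP}$ and $\Delta_{\rm opt}$ all equal $n\min_{k\in\mathbb N}\big(\frac1k+(k-1)\beta\big)+O_\beta(\log n)$.

*Proof.* For part 1, put $R=n/B^2$ and $\Delta_0=\gamma^{-1}\ln R$. With $\ell=B$ and $g=B+\lceil\Delta_0\rceil$ we have $\varepsilon(g)\le4d/R$, so Theorem 4.2 gives
$$\Delta_{\rm SEP}\le\Delta_0+O(B+\log n).\tag{8}$$
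Together with (3), this settles bounded $B$. If $B\to\infty$, then $B+\log n=o(\Delta_0)$ and $\gamma^{-1}\sim dB/(d-1)$.

For the matching bound, fix $\eta\in(0,1/3)$. If $\log N\ge(1-3\eta)\Delta_0$, then (3) saves $(1-3\eta-o(1))\Delta_0$ levels. Otherwise apply Theorem 3.1 with $L=\lceil(1-2\eta)\Delta_0\rceil$. For large $n$ we have $N/d^L\le1/R$ and $(1-\gamma)^L\ge R^{\eta-1}$, so $\rho\le1-R^{\eta-1}/4$. Since $L+b=O(\Delta_0)$,
$$\frac n{L+b}\log\frac1\rho=\Omega\Big(\frac{B^2R^\eta}{\Delta_0}\Big)=\Omega\Big(\Delta_0\frac{R^\eta}{\ln^2R}\Big),$$
which eventually exceeds $2\Delta_0$. The factor $(n+1)B^2$ costs only $O(\log n)$ levels. Now let $\eta\to0$.

For part 2, put $\Lambda=\log(B/\sqrt n)$ and $\Delta_0=2\sqrt{n\Lambda}$. Theorem 4.2 with $\ell=\lceil\sqrt{n\Lambda}\rceil$ and $g=\lceil\sqrt n\rceil$ gives $\Delta_{\rm SEP}\le\Delta_0+O(\sqrt n)$.

If $\log N\ge\Delta_0$, then (3) gives the matching bound. Otherwise take $L=\max(1,\lceil\log N\rceil)$ in Theorem 3.1. Then $\rho\le(\Delta_0+3)/B$, so $\log(1/\rho)\ge(1-o(1))\Lambda$. The number of levels saved is at least
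$$(L+b)+\frac{(1-o(1))n\Lambda}{L+b}-O(\log B)\ge(1-o(1))\Delta_0,$$
because $\log B=o(\Delta_0)$.

Part 3 follows from Theorems 3.2 and 4.1. ∎

Part 3 also tells us how to divide effort between the budget and independent repetitions. Reaching a fixed relative variance takes on the order of $V$ runs, so the total work is measured by $BV$. Its exponent, divided by $n$, tends to
$$\max_{k\in\mathbb N}\Big(1-\frac1k-(k-2)\beta\Big).$$
This equals $1/2$ when $1/6\le\beta\le1/2$, and is larger otherwise. Thus SE achieves the best possible work, $d^{n/2}$ up to polynomial factors, with a budget of only $d^{n/6}$. No $B$-algorithm achieves it with a smaller $\beta$.

## 5 Stochastic Enumeration with Restarts

We now give an algorithm that matches Theorem 4.1 for small budgets. It is related to the "go with the winners" method of Aldous and Vazirani (1994) and to the adaptive resampling of Liu and Chen (1995). Its distinguishing feature is that it waits until a single walker holds almost all of the weight.

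> **Algorithm 1: Stochastic Enumeration with restarts (SER)**
>
> **Input:** A tree $T\in\mathcal T_n$ and a budget $B\ge2$.
> **Output:** An unbiased estimator $Z$ of $N$.
>
> 1. **(Start):** Set $D\leftarrow1$ and $Z\leftarrow1$. Place $B$ walkers at the root, with weights $K_i\leftarrow1$.
> 2. **(Walk):** For each walker with $K_i>0$, multiply $K_i$ by the number of children of its node. If there are any, move the walker to one of them, uniformly and independently.
> 3. **(Record):** Let $\bar K=\frac1B\sum_iK_i$. If $\bar K=0$, return $Z$. Otherwise set $Z\leftarrow Z+D\bar K$.
> 4. **(Restart?):** If $K_i>n\sum_{j\ne i}K_j$ for some $i$, choose a walker with probability proportional to its weight and move all walkers to its node. Then set $D\leftarrow D\bar K$ and reset every weight to 1.
> 5. **(Repeat):** Go to Step 2.

**Example 5.1.** Take the complete binary tree of height 2 and give one leaf two children, so that $N=9$. Let $B=2$. Levels 0, 1 and 2 contribute $1+2+4$. The output is 7, 11 or 15 according to whether zero, one or two walkers find the special leaf, and a restart occurs only in the middle case. These cases have probabilities $9/16$, $6/16$ and $1/16$, so the mean is 9. ∎

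**Theorem 5.1.** SER is an unbiased $B$-algorithm, and on every $T\in\mathcal T_n$ it satisfies
$$1+\mathrm{CV}^2\le8d^2(n+1)^4B^2\,d^{\,n-2\sqrt{n\log B}}.$$

*Proof.* Fix a level $m$. For a node $v$ on level $m-\ell$, let $h(v)$ be the number of nodes of its subtree on level $m$. Let $X_v$ be the amount recorded on level $m$ by SER started at $v$, with $X_v=1$ if $\ell=0$.

For $\ell\ge1$, imagine the walkers continuing independently for $\ell$ steps with no restart. Let $v_i(t)$ and $K_i(t)$ be their positions and weights. Each $\xi_i(t)=K_i(t)h(v_i(t))$ is a martingale with mean $h(v)$, and so is their average $\bar\xi(t)$. Let $\tau$ be the time of the first restart, or $\ell$ if that is smaller. Then
$$X_v=\bar K(\tau)X_{v'},$$
where $v'$ is chosen from the $v_i(\tau)$ in proportion to weight, and the product is zero if all weights are zero. Induction on $\ell$ and optional stopping give $\mathbb E[X_v]=\mathbb E[\bar\xi(\tau)]=h(v)$. So SER is unbiased.

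For the second moment, put
$$L=\big\lceil\log\big(dn^2(n+1)BN\big)\big\rceil,\qquad\lambda=dB^{-1/L}\ge1,$$
and let $A_0=1$ and $A_\ell=B(1+2/n)^\ell\lambda^\ell$ for $\ell\ge1$. We prove by induction that $\mathbb E[X_v^2]\le A_\ell h(v)$. The induction hypothesis gives
$$\mathbb E[X_v^2]\le\mathbb E\big[\bar K(\tau)\,A_{\ell-\tau}\,\bar\xi(\tau)\big].\tag{9}$$
Let $A'=A_\ell/(1+2/n)$.

Suppose first that $\tau\le L$, so that $d^\tau\le B\lambda^\tau$. If $\tau<\ell$, a restart occurred, and hence $\bar K(\tau)\le(1+1/n)d^\tau/B$. If $\tau=\ell$, then $\bar K(\tau)A_0\le d^\ell$. In both cases $\bar K(\tau)A_{\ell-\tau}\le(1+1/n)A'$. The event $\tau\le L$ therefore contributes at most $(1+1/n)A'h(v)$ to (9).

Suppose next that $\tau=t>L$. There was no restart at time $t-1$, so for every $i$,
$$\bar K(t)\le d\bar K(t-1)\le\frac{d(n+1)}B\sum_{j\ne i}K_j(t-1).$$
The right side is independent of $\xi_i(t)$, and $\mathbb E[K_j(t-1)]\le N$. Therefore
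$$\mathbb E\big[\mathbf 1\{\tau=t\}\bar K(t)\bar\xi(t)\big]\le d(n+1)N\,h(v).$$
Also $A_{\ell-t}\le A'\lambda^{-L}=A'B/d^L$. There are at most $n$ values of $t$, so by the choice of $L$ they contribute at most $A'h(v)/n$ in total. This completes the induction.

Lemma 2.2 now gives $1+\mathrm{CV}^2\le(n+1)e^2B\,d^nB^{-n/L}/N$. To finish, use $N\ge d^{L-2}/(n^2(n+1)B)$ and $L+(n\log B)/L\ge2\sqrt{n\log B}$. ∎

**Corollary 5.1.** For $2\le B\le d^n$, we have $\Delta_{\rm opt}=2\sqrt{n\log B}+O(\log B+\log n)$.

*Proof.* Theorem 5.1 gives the lower bound. For the upper bound, take $k=\lceil\sqrt{n/\log B}\,\rceil$ in the definition of $\Phi$, which is allowed for large $n$, and apply Theorem 4.1. ∎

For polynomial budgets, this determines the best worst-case variance up to a polynomial factor. For fixed $a>1/2$, SER with budget $n^{a-1/2}$ has asymptotically the same saving as SE with budget $n^a$. By (8), every version of SEP with $B=o(\sqrt n)$ saves only $o(\sqrt n)$ levels, whereas SER with $B=2$ saves on the order of $\sqrt n$.

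## 6 A Tree on Which the Budget Does Harm

The worst case improves with the budget, but an individual tree need not. From here on, all leaves lie on level $n$, and the cost is 1 on leaves and 0 elsewhere. It is well known that resampling can add variance (Liu and Chen 1995). For SE the effect can be almost as large as (3) allows.

**Theorem 6.1.** Let $n=q(q+1)/2$. There is a binary tree of height $n$ on which SE with budget 1 is exact, while for every $B\ge2$,
$$1+\mathrm{CV}^2\ge\Big(2-\frac2{2B-1}\Big)^n(8B)^{-q}.$$
For $B=n$, this is $2^{\,n-O(\sqrt n\log n)}$.

*Proof.* Divide a path from the root to a leaf $y$ into segments of lengths $q,q-1,\dots,1$. Give the first node of the segment of length $i$ a second child, and make that child the root of a complete binary tree of height $i-1$. Extend all leaves to level $n$ by paths. Every path from the root to a leaf meets exactly $q$ nodes with two children. So budget 1 always returns $2^q$, and this is the number of leaves.

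Suppose the segment of length $i$ starts on level $j$. Its side tree has $2^{i-1}$ nodes on level $j+i$. By (2), each of these nodes $z$ satisfies
$$\mathbb E_y[w_{j+i}\mathbf 1\{z\in\mathbf x_{j+i}\}]\ge(1-\gamma)^i\,\mathbb E_y[w_j].$$
At most $B$ of them lie in $\mathbf x_{j+i}$. Summing over $z$ gives
$$\mathbb E_y[w_{j+i}]\ge\frac{(2-2\gamma)^i}{2B}\,\mathbb E_y[w_j].$$
By Lemma 2.1, $\mathbb E[Z_n^2]\ge\mathbb E_y[w_n]\ge(2-2\gamma)^n(2B)^{-q}$. Divide by $4^q$ and put $\gamma=1/(2B-1)$. ∎

## 7 Application: Counting Linear Extensions

### 7.1 Background

In the decision tree of an $n$-element poset, each step removes one maximal element, and the leaves correspond to the linear extensions. Write $r(\mathbf x)=\sum_{x\in\mathbf x}r(x)$, and likewise for the cost $c$. When $c$ is supported on the leaves, SEI returns
$$Z=c(\mathbf x_n)\prod_{k=0}^{n-1}\frac{r(S(\mathbf x_k))}{r(\mathbf x_{k+1})}.\tag{10}$$
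By Theorem 4.1 of Jensen (2018), this is unbiased for every $r>0$ and every $c\ge0$.

Jensen's second importance function is $r(x)=\mathrm{sib}(x)^3\,\mathrm{desc}(x)$. Here $\mathrm{sib}(x)$ is the number of children of the parent of $x$, and $\mathrm{desc}(x)$ is the number of poset elements at or below the element just removed. This function uses knowledge of the poset, so Section 4 does not apply to it. It performed well in Jensen's experiments on random posets.

### 7.2 Two Chains

**Theorem 7.1.** Let the poset consist of two disjoint chains of lengths $a$ and $9a$, so that $n=10a$. SEI with $r=\mathrm{sib}^3\,\mathrm{desc}$ is exact for $B=1$, while for every $B\ge2$,
$$1+\mathrm{CV}^2\ge\frac1{2B}\Big(\frac{32}{27}\Big)^{n/10}.$$
In particular, the variance is exponential for all $2\le B\le1.01^n$.

*Proof.* With $B=1$, each chain is chosen in proportion to its remaining length. Every extension then has probability $a!\,(9a)!/n!$, so the estimate is exact.

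Let $B\ge2$. Every node on a level $k<a$ has two children, whose importances sum to $8(n-k)$. If also $k\ge\lceil\log_2B\rceil$, then $|\mathbf x_k|=B$, and the weighted draw selects a given successor with probability $p\le1/B$. That successor enters $\mathbf x_{k+1}$ with probability
$$p+(1-p)\frac{B-1}{2B-1}\le\frac B{2B-1}\le\frac23.$$

Let $y$ be the node reached by removing $a$ elements of the long chain. It follows that $\Pr(y\in\mathbf x_a)\le2B(2/3)^a$. The fraction of all leaves that lie below $y$ is
$$\prod_{k<a}\frac{9a-k}{10a-k}\ge(8/9)^a.$$
The part of (10) contributed by these leaves is an unbiased estimate of their number, and it vanishes unless $y\in\mathbf x_a$. By the Cauchy–Schwarz inequality, $1+\mathrm{CV}^2\ge(8/9)^{2a}/\Pr(y\in\mathbf x_a)$, which gives the claim. ∎

### 7.3 Normalized Importance Functions

The function in Theorem 7.1 compares siblings perfectly, but a larger budget also makes it compare cousins. We can correct the comparison between cousins while leaving siblings alone. Given any $r$, define
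$$\hat r(\text{root})=1,\qquad\hat r(x)=\hat r(v)\,\frac{r(x)}{r(S(v))}\quad\text{for each child }x\text{ of }v.$$
This requires one stored number per node of the hypernode. Under $\hat r$, all $n$ levels of SEI collapse into a single ratio estimator of the kind studied by Midzuno (1952).

**Theorem 7.2.** For any poset, importance function $r$ and budget $B$, let $\hat Z_B$ be the output of SEI with $\hat r$ and budget $B$. Let $Z^{(1)}$ be the output of SEI with $r$ and budget 1. Then $\mathbb E[\phi(\hat Z_B)]\le\mathbb E[\phi(Z^{(1)})]$ for every convex $\phi$. In particular, $\mathrm{Var}(\hat Z_B)\le\mathrm{Var}(Z^{(1)})$.

*Proof.* Every node above level $n$ has a child, so $\hat r(S(\mathbf x_k))=\hat r(\mathbf x_k)$. The product in (10) telescopes, leaving $\hat Z_B=c(\mathbf x_n)/\hat r(\mathbf x_n)$.

After the run, draw a leaf $Y\in\mathbf x_n$ in proportion to $\hat r$. For any leaf $y$, unbiasedness for the cost function $\mathbf 1_{\{y\}}$ gives
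$$\Pr(Y=y)=\hat r(y)\,\mathbb E\Big[\frac{\mathbf 1\{y\in\mathbf x_n\}}{\hat r(\mathbf x_n)}\Big]=\hat r(y).$$
This is also the probability that SEI with $r$ and budget 1 ends at $y$, in which case it returns $c(y)/\hat r(y)$. So $c(Y)/\hat r(Y)$ has the law of $Z^{(1)}$. Its conditional expectation given $\mathbf x_n$ is $\hat Z_B$, and the claim follows by convexity. ∎

On the poset of Theorem 7.1, the normalized function is therefore exact for every budget.

## 8 Conclusions and Future Work

We determined how many levels a budget saves in the worst case, both for SE and for the best algorithm with that budget. Changing the sampling probabilities of SE gives no asymptotic gain unless they draw on information that the algorithm has not yet seen. Changing when the nodes interact does give a gain, worth a factor of $\sqrt n$ in a polynomial budget. On linear extension trees, the normalization $\hat r$ guarantees that a run with any budget is at least as accurate as a run with a budget of one.

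We have not found the constant in $\Delta_{\rm SE}$ when $B$ is of order exactly $\sqrt n$. For budgets between polynomial and exponential, we do not know whether $\Phi(n,B)$ can be attained up to a polynomial factor. It would also be useful to know whether the variance under $\hat r$ decreases at every step from $B$ to $B+1$.

## References

Aldous D, Vazirani U (1994) "Go with the winners" algorithms. In: Proceedings of the 35th Annual Symposium on Foundations of Computer Science, pp 492–501

Andrieu C, Doucet A, Holenstein R (2010) Particle Markov chain Monte Carlo methods. Journal of the Royal Statistical Society B 72(3):269–342

Cérou F, Del Moral P, Guyader A (2011) A nonasymptotic theorem for unnormalized Feynman–Kac particle models. Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 47(3):629–649

Golowich N, Chen F, Rohatgi D, Singhal R, Domingo-Enrich C, Foster DJ, Krishnamurthy A (2026) Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887

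Jensen A (2018) Stochastic enumeration with importance sampling. Methodology and Computing in Applied Probability, doi:10.1007/s11009-018-9619-2; arXiv:1902.01698

Knuth DE (1975) Estimating the efficiency of backtrack programs. Mathematics of Computation 29(129):121–136

Liu JS, Chen R (1995) Blind deconvolution via sequential imputations. Journal of the American Statistical Association 90(430):567–576

Lyons R, Pemantle R, Peres Y (1995) Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. Annals of Probability 23(3):1125–1138

Midzuno H (1952) On the sampling system with probability proportionate to sum of sizes. Annals of the Institute of Statistical Mathematics 3:99–107

Rote G (2026) Estimating the number of nodes and paths in a DAG by following a random path. arXiv:2610.38586

Rubinstein R (2013) Stochastic enumeration method for counting NP-hard problems. Methodology and Computing in Applied Probability 15(2):249–291

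State space estimation for DPOR-based model checkers (extended version). arXiv:2512.23996

Stockmeyer L (1985) On approximation algorithms for #P. SIAM Journal on Computing 14(4):849–861

Vaisman R, Kroese DP (2017) Stochastic enumeration method for counting trees. Methodology and Computing in Applied Probability 19(1):31–73

Whiteley N, Lee A (2014) Twisted particle filters. Annals of Statistics 42(1):115–141
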